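# Predictor Error Is Amplified in Retrieval-Augmented Models: Tight Bounds for Learning the Retriever

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval-augmented model can fail because its retriever picks the wrong evidence, or because its predictor is inaccurate even on the best evidence. Basu, Rawat and Zaheer (2024) bound the excess risk by a sum with one term for each failure. We determine how far the retriever's term can be improved under their smooth-gap assumption, and find that the answer depends on the other term. Consider a frozen predictor with error $A$, a set of $K$ labels, inputs of dimension $d\ge2$, a gap with $\kappa$ derivatives, and a polynomial-size data-store of dimension above $2\kappa$. Up to logarithmic factors, the number of examples needed for retriever error $\varepsilon$ is

$$
\varepsilon^{-d/\kappa}\cdot\frac{A+\varepsilon}{\varepsilon^{2}}\cdot\Big(1+\min\Big\{K,\ \frac{A\,\varepsilon^{2/\kappa}}{(A+\varepsilon)^{2}}\Big\}\Big).
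$$

The last factor is an interaction between the two components, and it can be polynomially large. For $d=2$ and large $\kappa$, an exact predictor allows a rate close to $1/n$, whereas a predictor error of only $1/n$ forces the rate $n^{-2/3}$. The amplification persists for smooth predictors, and joint training does not remove it.

## 1 Introduction

Retrieval-augmented models (RAMs) answer a query by selecting an evidence from a data-store and passing it to a predictor (Guu et al., 2020; Izacard et al., 2022). The best evidence is rarely annotated. The retriever is therefore trained on the predictor's loss, so any flaw in the predictor is also a flaw in the retriever's supervision.

Basu, Rawat and Zaheer (2024), henceforth BRZ, gave a statistical framework for this training. They assume that the expected loss, after subtracting a baseline that depends only on the input, has $\kappa$ bounded derivatives. For a frozen predictor, inputs of dimension $d$ and evidences of dimension $d_z$, their Appendix B.1 states

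$$
\text{excess risk}\ \le\ \text{predictor error}+\tilde O\big(n^{-2\kappa/(3(d+d_z)+4\kappa)}\big). \tag{1}
$$

The same retriever term appears in their bound for joint training. It allows any input distribution and does not depend on the number of labels. This matters in question answering, where labels are strings.

How much better can (1) be made? Log-loss usually gives fast rates in well-specified models, and a small misspecification usually costs about its own size. One would expect a bound of the form "a constant times the predictor error, plus the rate for an exact predictor".

We show that this expectation is false for large label sets when $\kappa\ge3$, and we find the law that replaces it. Our contributions are the following.

- We construct tasks in which a small predictor error hides many independent unknowns in each region where the gap is nearly polynomial (Sec. 3.2).
- We give learners that match this lower bound for every input distribution. This determines the sample complexity jointly in the accuracy, the predictor error and the number of labels (Secs. 3.3 and 3.4).
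- We find the best possible exponent in every bound of the additive form (1) (Sec. 3.5).
- We extend the lower bound to smooth predictors and to arbitrary estimators, including jointly trained RAMs (Sec. 3.6).

## 2 Problem setup

We use the framework of BRZ with the cubes rescaled. The input $X$ has an arbitrary distribution on $[0,1]^d$. The label $Y$ lies in a finite set $\mathcal Y$ and has conditional law $p(\cdot|x)$, defined on the whole cube. The data-store is a finite set $\mathcal I\subset[0,1]^{d_z}$.

**Predictor model.** A predictor assigns a distribution $q(\cdot|x,z)$ on $\mathcal Y$ to each $(x,z)\in[0,1]^{d+d_z}$. Its loss and expected loss are

$$
\ell(x,z,y)=-\log q(y|x,z),\qquad g(x,z)=\mathbb E_{Y\sim p(\cdot|x)}\,\ell(x,z,Y).
$$

**Retriever model.** A learner knows $q$, $\mathcal I$ and the parameters of the problem class. It receives $n$ i.i.d. examples $(X_i,Y_i)$ and returns a possibly randomized retriever $x\mapsto\hat Z(x)\in\mathcal I$.

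**Assumption 2.1 (Smooth gap; BRZ, Assumption 3.1).** For an integer $\kappa\ge1$ and some baseline $b$, the function $\mathrm{gap}(x,z)=g(x,z)-b(x)$ is continuous on $[0,1]^{d+d_z}$ and satisfies

$$
\|\mathrm{gap}\|_\kappa:=\max_{|\alpha|\le\kappa}\|\partial^\alpha\mathrm{gap}\|_\infty\le1 .
$$

**Assumption 2.2 (Bounded loss differences).** For some $B\ge1$, whenever $p(y|x)>0$ and $z,z'\in\mathcal I$, the losses are finite and $|\ell(x,z,y)-\ell(x,z',y)|\le B$.

BRZ instead clip the loss at $\ell_{\max}$. To cover that case, divide $\max(q,e^{-\ell_{\max}})$ by $1+|\mathcal Y|e^{-\ell_{\max}}$ and give the remaining mass to a new label that never occurs. The resulting log-loss is the clipped loss plus a constant. Our upper bounds then apply with $B=\max(1,\ell_{\max})$, and the predictor error grows by at most $|\mathcal Y|e^{-\ell_{\max}}$. In our lower bounds, the losses that occur are at most $\log|\mathcal Y|+O(1)$, which is below the clipping level that BRZ choose.

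Constants $c,C$ and the symbols $\lesssim,\asymp$ depend only on the dimensions and the orders of smoothness. A tilde hides logarithmic factors.

## 3 Retriever training and excess risk

### 3.1 Excess risk decomposition

Define

$$
a(x)=\min_{z\in\mathcal I}\mathrm{KL}\big(p(\cdot|x)\,\|\,q(\cdot|x,z)\big),\qquad
\Delta_z(x)=g(x,z)-\min_{z'\in\mathcal I}g(x,z').
$$

Then $\mathrm{KL}(p(\cdot|x)\|q(\cdot|x,z))=a(x)+\Delta_z(x)$. The excess over the Bayes risk is therefore

$$
\underbrace{\mathbb E\,a(X)}_{\text{predictor error}}\ +\ \underbrace{\mathbb E\,\Delta_{\hat Z(X)}(X)}_{\text{retriever error}} .
$$

The second expectation includes the training sample. The Bayes risk is the benchmark through which BRZ bound the predictor error in their Appendix B.2.1. The retriever error does not depend on the benchmark.

Let $\mathcal P(A,K)$ be the class of problems that satisfy Assumptions 2.1 and 2.2 and have

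$$
\mathbb E\,a(X)\le A,\qquad|\mathcal Y|\le K,\qquad|\mathcal I|\le N.
$$

Here $A\in[0,1]$ and $3\le K\le\infty$. Let $n^*(\varepsilon)$ be the least sample size at which some learner has retriever error at most $\varepsilon$ throughout this class. Put

$$
j=\min(d,2),\qquad
\Gamma=\frac{A\,\varepsilon^{2/\kappa}}{(A+\varepsilon)^2},\qquad
n_0(\varepsilon)=\varepsilon^{-d/\kappa}\,\frac{A+\varepsilon}{\varepsilon^2}\,\big(1+\min\{K,\Gamma^{j/2}\}\big).
$$

### 3.2 Lower bound

**Proposition 3.1.** Let $d_z>2\kappa$, let $\varepsilon$ be below a small constant, and let $N\ge\varepsilon^{-2}$. Then

$$
n^*(\varepsilon)\ \ge\ c\,n_0(\varepsilon)/\log(1/\varepsilon).
$$

This holds already for $B=1$, uniform inputs, and a single known predictor and data-store.

Here is the idea for $A\le\varepsilon$. On a cell of side $\delta=\varepsilon^{1/\kappa}$, each function $\mathrm{gap}(\cdot,z)$ is within $O(\varepsilon)$ of a polynomial. If the predictor is exact, naming the best evidence at a point determines the label law there, and hence the loss of *every* evidence. A few points then determine the whole cell, which carries only $O(\log N)$ bits.

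A small predictor error destroys this rigidity. Suppose an evidence is optimal at distance $t$ from $x$ and has $\Delta_z(x)\approx t^2$. Its expected loss at $x$ can be moved by $\varepsilon$ at a cost of only $\varepsilon^2/t^2$ in KL divergence. Over a planar grid of spacing $r$, these costs sum to about $\varepsilon^2/r^2$. A budget of $A$ thus pays for $(\delta/r)^2\approx\Gamma$ independent signs per cell. Each sign must be learned essentially from its own small part of the cell.

### 3.3 Upper bound

**Proposition 3.2.** Let $d_z$ be arbitrary and let $1/\delta$ be a positive integer. Set

$$
M=\delta^{-d},\qquad V=\delta^{\min(\kappa,2)-d},\qquad E_k=\frac{kM}{n}+\sqrt{\frac{AkM}{n}},\qquad\Lambda=B\log^2(2nN).
$$

Throughout $\mathcal P(A,K)$, some learner has retriever error at most

$$
C\delta^\kappa+C\Lambda\Big(E_1+\min\Big\{E_K,\ \Big(\frac{AV}{n}\Big)^{1/3},\ \Big(\frac Vn\Big)^{1/2}\Big\}\Big). \tag{2}
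$$

The bound with $(V/n)^{1/2}$ in place of the minimum is attained without knowing $A$.

The square-root term comes from local polynomial estimates of the losses. Their variance is small because a minimum of $C^2$ functions has bounded total curvature, however many functions there are.

The cube-root term comes from exponential weights over retrievers that were fitted to *synthetic* labels. The prior draws these labels from the predictor. A retriever fitted to $\rho n$ labels from the true law then costs only about $\rho nA$ nats.

### 3.4 Final sample complexity bound

**Theorem 3.3 (Sample complexity of learning the retriever).** Let $d,\kappa\ge1$ and $d_z>2\kappa$. For all $A\in[0,1]$, all $3\le K\le\infty$, all $\varepsilon$ below a small constant and all $N\ge\varepsilon^{-2}$,

$$
\frac{c\,n_0(\varepsilon)}{\log(1/\varepsilon)}\ \le\ n^*(\varepsilon)\ \le\ C\,n_0(\varepsilon)\,(B\log N)^7 .
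$$

The three factors of $n_0$ count the cells, the examples needed per unknown, and the unknowns per cell. The third factor is bounded if $\kappa\le2$, if $K$ is bounded, or if $A\in\{0,1\}$. An analysis of those cases alone cannot detect it. The quantity $\Gamma$ peaks at $A=\varepsilon$, where it equals $\varepsilon^{2/\kappa-1}/4$. So the interaction is strongest when the two errors are balanced.

### 3.5 Illustrative example: unrestricted label sets

**Corollary 3.4.** Let $d\ge2$, $\kappa\ge3$, $d_z>2\kappa$ and $K=\infty$. Let $B$ be fixed and $n^2\le N\le\mathrm{poly}(n)$. Up to logarithmic factors, the minimax retriever error is as follows.

| Predictor error $A$ | Minimax retriever error |
|---|---|
| $A\le n^{-\frac{2\kappa-2}{\kappa+d}}$ | $n^{-\frac{\kappa}{\kappa+d}}$ |
| $n^{-\frac{2\kappa-2}{\kappa+d}}\le A\le n^{-\frac{\kappa}{2\kappa+d-2}}$ | $(A/n)^{\frac{\kappa}{3\kappa+d-2}}$ |
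| $n^{-\frac{\kappa}{2\kappa+d-2}}\le A\le n^{-\frac{2}{2\kappa+d-2}}$ | $n^{-\frac{\kappa}{2\kappa+d-2}}$ |
| $n^{-\frac{2}{2\kappa+d-2}}\le A\le1$ | $(A/n)^{\frac{\kappa}{2\kappa+d}}$ |

Consider also guarantees over $\mathcal P(1,\infty)$ of the form

$$
\text{excess risk}\le C_*\cdot\text{predictor error}+\tilde O(n^{-\vartheta}).
$$

The largest attainable $\vartheta$ is $\frac{\kappa}{2\kappa+d}$ for $C_*=1$, and $\frac{\kappa}{2\kappa+d-2}$ for every constant $C_*>1$.

Thus (1) can be improved, but under these conditions no additive bound that is uniform in the label set can beat $n^{-1/2}$. In the interior of the second row, the retriever error is polynomially larger than both $A$ and the rate for an exact predictor. To retain the latter rate $\varepsilon$, the predictor error must be $\tilde O(\varepsilon^{2-2/\kappa})$, which for large $\kappa$ is almost the square of the target.

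For example, take $d=2$ and $\kappa=18$. The rate is $n^{-0.9}$ at $A=0$, $n^{-2/3}$ at $A=1/n$, and $n^{-1/2}$ at $A=n^{-1/2}$.

### 3.6 Connections with joint training

The predictor behind Proposition 3.1 is not smooth, and the learner may not change it. Amplification occurs without either feature.

**Theorem 3.5 (Smooth predictors and arbitrary estimators).** Let $d\ge2$, let $\beta\ge\kappa\ge3$ be integers, and let $d_z\ge2\beta$. Let $0<A\le\varepsilon$, with $\varepsilon$ below a small constant. There exist an input distribution with compact support $\mathcal X$, a data-store with $|\mathcal I|\le1/\varepsilon$, a set of $4|\mathcal I|$ labels, a predictor $q=\mathrm{softmax}(h_*)$, and a family of label laws with the following properties.

1. Every coordinate of $h_*$ satisfies $\|h_*^y\|_\beta\le C$.
2. For every law in the family, $\|\mathrm{gap}\|_\kappa\le C$ and $a(x)\le A$ at every $x\in\mathcal X$.
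3. Any estimator $\hat p(y|x)$ whose expected excess log-loss is at most $\varepsilon$ on the whole family needs
$$
n\ \ge\ c\,\varepsilon^{-1-d/\kappa}\Big(1+\frac{\varepsilon^{2\beta/d_z}\,\Gamma}{\log(1/\varepsilon)}\Big)
$$
examples, even if it is given $h_*$.

By Jensen's inequality, the risk of a RAM is at least the log-loss of its mixture over retrieved evidences. Item 3 therefore applies to every jointly trained RAM, whatever its objective. Its exponent tends to that of Theorem 3.3 as $d_z$ grows.

These tasks satisfy the gap assumption of BRZ for the predictor $h_*$. They also satisfy their retrieval-quality condition (Assumption 3.2) with $\kappa_{\mathcal I}=\beta$ and $\gamma_{\mathcal I}=1$. Here $A$ can be read as the error of an imperfect data-store, so that error is amplified too.

## 4 Discussion and related work

**Theory of retrieval-augmented models.** The model, the gap assumption and the question of how the two components interact are due to BRZ, whose results are upper bounds. Later work treats gating between a frozen model and a nearest-neighbor retriever (Biau and Boyer, 2026), retrieval-guided fine-tuning (Lad and Hao, 2026), and the hardness of learning query encoders (Wikum et al., 2026). We know of no earlier result that exhibits the interaction factor in Theorem 3.3.

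**Classification and routing.** Choosing an evidence for a frozen predictor is a routing problem. Somerstep et al. (2025), extending Audibert and Tsybakov (2007), give minimax routing rates for a fixed number of models under a strong density condition. Without a margin assumption their exponent is $\kappa/(2\kappa+d)$, which is our case $A=1$. Our main contribution is the behavior between the endpoints, especially the two middle rows of Corollary 3.4.

**Misspecification.** The closest precedent for our question is the misspecified regret of Rakhlin, Sridharan and Tsybakov (2017) for square loss. Under an entropy condition, their Theorem 5 bounds the regret by a constant times the sum of the approximation error and the well-specified rate. The analogous statement fails here. Our smoothness assumption constrains the truth and the predictor jointly, so a small misspecification can greatly increase the number of distinguishable tasks. In linear bandits and reinforcement learning, misspecification can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). That effect relies on partial feedback, whereas our learner sees the loss of every evidence.

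**Techniques.** We use barycentric spanners (Awerbuch and Kleinberg, 2008), the leave-one-out reduction of Haussler, Littlestone and Warmuth (1994), and the second-order analysis of exponential weights (see Cesa-Bianchi et al., 2007). The lower bounds use Assouad's method (Tsybakov, 2009). The nested cubes that embed the data-store follow the idea of Whitney (1935).

## 5 Conclusion

Under the smooth-gap assumption, the cost of learning a retriever depends on the predictor's error through an interaction that additive bounds miss. We determined this cost up to logarithmic factors when $d_z>2\kappa$. The exact rate for smaller $d_z$ remains open, as does an upper bound matching Theorem 3.5 at fixed $d_z$. We make no claim of computational efficiency, and we do not know whether empirical risk minimization over neural retrievers attains these rates.

## Appendix A Preliminaries

Partition $[0,1]^d$ into $M=\delta^{-d}$ cubes of side $\delta$, called *cells*. Write $G_z=\mathrm{gap}(\cdot,z)$.

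**Lemma A.1 (Variance).** For $Y\sim p(\cdot|x)$ and $z,z'\in\mathcal I$,

$$
\mathbb E\big(\ell(x,z,Y)-\ell(x,z',Y)\big)^2\le10B\big(2a(x)+\Delta_z(x)+\Delta_{z'}(x)\big).
$$

*Proof.* Let $u=\log\frac{p(Y|x)}{q(Y|x,z)}$, and define $u'$ likewise. Put $F(t)=e^{-t}-1+t$, which satisfies $F(t)\ge t^2/(2+|t|)$. Since $\mathbb Ee^{-u}\le1$, we have $\mathbb EF(u)\le\mathbb Eu=a(x)+\Delta_z(x)$.

One of $|u|,|u'|$ is at least $|u-u'|/2$, and $|u-u'|\le B$. Hence $F(u)+F(u')\ge(u-u')^2/(8+2B)$. Take expectations. ∎

**Lemma A.2 (Good evidences stay good within a cell).** There are numbers $V_Q\ge0$ with $\sum_QV_Q\lesssim V$ such that

$$
\Delta_z(\tilde x)\le2\Delta_z(x)+V_Q\qquad\text{for all }z\in\mathcal I\text{ and }x,\tilde x\in Q.
$$

*Proof.* For $\kappa=1$, take $V_Q=2d\delta$.

Let $\kappa\ge2$. There is a bounded extension operator from $W^{2,\infty}$ of the cube to $W^{2,\infty}(\mathbb R^d)$ (Stein, 1970, Ch. VI, Theorem 5). Extend each $G_z$ with it. For a constant $C_2$, every function $\Phi_z(x)=C_2|x|^2-G_z(x)$ is convex. So $\Phi=\max_{z\in\mathcal I}\Phi_z$ is convex, and it is $O(1)$-Lipschitz on any fixed bounded set. Moreover, $\Delta_z=\Phi-\Phi_z\ge0$ extends $\Delta_z$ to $\mathbb R^d$.

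Write $\square_tF(x)=F(x+t)+F(x-t)-2F(x)$. For $t=\tilde x-x$,

$$
\Delta_z(\tilde x)\le2\Delta_z(x)+\square_t\Delta_z(x)\le2\Delta_z(x)+\square_t\Phi(x).
$$

Let $x_Q$ be the center of $Q$ and put $t_i=2d\delta e_i$. Subtract from $\Phi$ a supporting affine function at $x_Q$. This gives a convex $\Psi\ge0$ with $\Psi(x_Q)=0$. The points $x\pm t$ lie in the convex hull of the points $x_Q\pm t_i$. Therefore

$$
\square_t\Phi(x)=\square_t\Psi(x)\le2\max_{i,\pm}\Psi(x_Q\pm t_i)\le2\sum_{i=1}^d\square_{t_i}\Phi(x_Q)=:V_Q .
$$

Along a row of cells in direction $e_i$, the sum of $\square_{t_i}\Phi(x_Q)$ telescopes to at most $4d$ first differences, each of size $O(\delta)$. There are $\delta^{1-d}$ rows per direction, so $\sum_QV_Q\lesssim\delta^{2-d}$. ∎

Let $\mathbf m(x)\in\mathbb R^D$ list the monomials of degree less than $\kappa$. We say that weights $W_i$ on points $x_i$ *reproduce* $x$ if $\sum_iW_i\mathbf m(x_i)=\mathbf m(x)$.

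**Lemma A.3 (Reproducing weights).** Let $x_1,\dots,x_k$ be any points.

1. There are $D$ of them, called *anchors* and possibly repeated, that reproduce every $x_t$ with weights in $[-1,1]$.
2. Some $x_t$ is reproduced by weights on $x_1,\dots,x_k$ with all $|W_i|\le D/k$.

*Proof.* From a finite set of vectors, choose a basis of its span with the largest absolute determinant. By Cramer's rule, every vector in the set has coordinates in $[-1,1]$. Applied to $\{\mathbf m(x_i)\}$, this proves part 1.

For part 2, apply it to $\{\sum_i\omega_i\mathbf m(x_i):\omega\in\{\pm1\}^k\}$. Let the basis vectors be $\sum_i\omega_{li}\mathbf m(x_i)$, and let $\psi_l(t)$ be the $l$-th coordinate of $\mathbf m(x_t)$. Every signed sum has coordinates in $[-1,1]$, so $\sum_t|\psi_l(t)|\le1$ for each $l$. Hence some $t$ has $\sum_l|\psi_l(t)|\le D/k$. Take $W_i=\sum_l\psi_l(t)\omega_{li}$. ∎

**Lemma A.4 (Local selection).** Let $x,x_1,\dots,x_k\in Q$, and suppose weights with $|W_i|\le D/k$ reproduce $x$. Let $Y_i\sim p(\cdot|x_i)$ be independent. Let $\hat z$ minimize $\sum_iW_i\ell(x_i,z,Y_i)$ over $\mathcal I$, where one fixed term may be omitted from the sum. With $\lambda=B\log(2N)$ and $\bar a=\frac1k\sum_ia(x_i)$,

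$$
\mathbb E\Delta_{\hat z}(x)\lesssim\delta^\kappa+\sqrt{\lambda(V_Q+\bar a)/k}+\lambda/k .
$$

*Proof.* Let $z^*$ be optimal at $x$, and put

$$
L_i(z)=\ell(x_i,z,Y_i)-\ell(x_i,z^*,Y_i),\qquad\xi_z=\sum_iW_i\big(\mathbb EL_i(z)-L_i(z)\big).
$$

We have $\mathbb EL_i(z)=(G_z-G_{z^*})(x_i)$. Taylor expansion at $x$ gives $|\sum_iW_i\mathbb EL_i(z)-\Delta_z(x)|\le C\delta^\kappa$. The choice of $\hat z$ gives $\sum_iW_iL_i(\hat z)\le DB/k$. Thus

$$
\Delta_{\hat z}(x)\le C\delta^\kappa+DB/k+\xi_{\hat z}. \tag{3}
$$

By Lemmas A.1 and A.2,

$$
\sum_iW_i^2\,\mathbb EL_i(z)^2\le\frac{20D^2B}{k}\big(\bar a+V_Q+\Delta_z(x)\big).
$$

Fix $\gamma\in(0,1]$ and set $\theta=\gamma k/(40D^2B)$, so that $|\theta W_iL_i|\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ yields

$$
\mathbb E\exp\Big(\theta\Big[\xi_z-\tfrac\gamma2\big(\bar a+V_Q+\Delta_z(x)\big)\Big]\Big)\le1 .
$$

Summing over $z$ and applying Jensen's inequality gives

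$$
\mathbb E\xi_{\hat z}\le\frac{\log N}{\theta}+\frac\gamma2\big(\bar a+V_Q+\mathbb E\Delta_{\hat z}(x)\big).
$$

Insert this in (3), move the term in $\mathbb E\Delta_{\hat z}(x)$ to the left, and optimize $\gamma$. ∎

The lower bounds use two standard facts.

**(F1)** Suppose two laws have densities $f$ and $f'\ge1/2$ with respect to a uniform law. Then $\mathrm{KL}\le\chi^2\le2\|f-f'\|^2$, where the norm is that of $L^2$ of the uniform law.

**(F2)** Suppose laws are indexed by sign vectors $\sigma$, and flipping any one sign changes the law of one example by at most $1/(2n)$ in KL divergence. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Hence, for uniform $\sigma$, any guess of a given sign is wrong with probability at least $1/4$.

## Appendix B Derivations of the main results

### B.1 Lower bound: proof of Proposition 3.1

We choose a small constant $c_0$, then a large constant $C_1$, and finally take $\varepsilon$ small.

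**Scales.** Put $\eta=64\varepsilon$ and $J=2^{\kappa d_z}$. Let $\delta$ be the smallest power of $1/J$ with $c_0\delta^\kappa\ge\eta$. Let $r\le\delta$ be the smallest power of $1/J$ such that

$$
r^2\ge C_1\frac{(A+\varepsilon)^2}{A}\log\frac1\varepsilon\qquad\text{and}\qquad2(\delta/r)^j+1\le K. \tag{4}
$$

If there is none, as when $A=0$, set $r=\delta$. Put $T=(\delta/r)^j$. Since $r/J$ violates (4),

$$
T\gtrsim\big(1+\min\{K,\Gamma^{j/2}\}\big)/\log(1/\varepsilon). \tag{5}
$$

If $T>1$, then (4) holds and $r^2\ge4C_1\varepsilon$. In all cases $r\ge\delta^\kappa\ge\eta$.

Write $x'$ for the first $j$ coordinates of $x$. Let $U$ be the set of centers of the side-$r$ grid cubes of $[0,1]^j$. Let $U_Q$ be the $T$ centers in the projection of the cell $Q$. Up to boundaries, $Q$ splits into *tiles*

$$
R_{Q,u}=\{x\in Q:|x'-u|_\infty\le r/2\},\qquad u\in U_Q,
$$

each of volume $v=\delta^d/T$. Each tile carries an unknown sign $\sigma_{Q,u}$. The input is uniform on $[0,1]^d$.

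Fix a smooth $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on $[\frac1{16d},1-\frac1{16d}]^d$. On each cell, let $s$ be $\eta$ times the rescaled copy of $\varphi$. Define

$$
s_u=\sum_{Q:\,u\in U_Q}\sigma_{Q,u}\,s\,\mathbf 1_Q,\qquad
P_u(x)=c_0\Big(|x'-u|^2-\min_{u'\in U}|x'-u'|^2\Big).
$$

The function $P_u$ is a sum of nonnegative coordinatewise terms. It vanishes on the tiles of $u$, and

$$
P_u(x)\ge c_0\big(|x'-u|_\infty^2-r^2/4\big). \tag{6}
$$

**Labels and predictor.** Let $\mathcal Y=\{\pm1\}^k\cup\{\bot\}$ with $T<2^k\le2T$, so that $|\mathcal Y|\le K$. Give each $u\in U$ a nonconstant parity $\chi_u$ on $\{\pm1\}^k$, with distinct parities within each $U_Q$.

Let $w(x)\ge0$ solve $w\tanh w=s(x)+c_0A$. Then $s+c_0A\le w^2\le2(s+c_0A)$. For $x\in Q$, set $w_u=\sqrt{w^2+2P_u}$ if $u\in U_Q$, and $w_u=0$ otherwise.

The evidences are the pairs $e=(u,\pm)$. There are $2r^{-j}\le\varepsilon^{-2}$ of them. For $y\in\{\pm1\}^k$, define

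$$
q\big(y\,|\,x,(u,\pm)\big)=2^{-k}\,\frac{\exp\big(\pm w_u(x)\chi_u(y)-P_u(x)\big)}{\cosh w(x)} .
$$

These numbers sum to $e^{-P_u}\cosh w_u/\cosh w$. This is at most $1$, because $t\mapsto\log\cosh\sqrt t$ is increasing and $\frac12$-Lipschitz. The remaining mass goes to $\bot$. The predictor does not depend on $\sigma$. For small $c_0$, its losses on $\{\pm1\}^k$ lie within $1/2$ of $k\log2$.

**Label laws.** For $x\in Q$ and $u\in U_Q$, put $f_u=s/w_u$, with $0/0=0$. Let $p_\sigma(\bot|x)=0$ and

$$
p_\sigma(y|x)=2^{-k}\Big(1+\sum_{u\in U_Q}\sigma_{Q,u}f_u(x)\chi_u(y)\Big).
$$

We always have $f_u\le\sqrt\eta$, and at most four centers satisfy $|x'-u|_\infty<r$. Further centers occur only if $T>1$, and for them (6) gives $f_u\lesssim\eta/|x'-u|_\infty$. There are $O(i)$ centers at distance between $ir$ and $(i+1)r$, so these terms sum to $O(\eta\delta/r^2)=O(\delta)$.

Hence $\sum_uf_u\le1/2$. So $p_\sigma$ is a law with density at least $1/2$ on $\{\pm1\}^k$, and Assumption 2.2 holds with $B=1$. Orthonormality of the parities gives

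$$
g(x,e)=b(x)+G_e(x),\qquad G_{(u,\pm)}(x)=c_0|x'-u|^2\mp s_u(x), \tag{7}
$$

where $b=k\log2+\log\cosh w-c_0\min_{u'}|x'-u'|^2$.

**Embedding the data-store.** Write $r=J^{-l_0}$. Form a tree whose nodes at level $l\le l_0$ are the $J$-adic cubes of side $J^{-l}$ in $[0,1]^j$. The level-$l_0$ cube with center $u$ has two leaves $(u,\pm)$ as children. For each node $\nu$, fix a leaf $e(\nu)$ at or below it, and write $\bar\nu$ for its parent.

Let $\zeta=2^{-d_z}$, so that $\zeta^\kappa=1/J$. We assign to each level-$l$ node a closed cube $Z_\nu$ of side $\zeta^l$, starting from $[0,1]^{d_z}$ at the root. Split $Z_\nu$ into subcubes of side $2\zeta^{l+1}$. There are $2^{d_z(d_z-1)}\ge J^2$ of them, because $d_z>2\kappa$. Give each child its own subcube, and let the child's cube be the concentric one of half the side.

For each non-root node $\nu$ at level $l$, take a smooth cutoff $\psi_\nu$ with values in $[0,1]$. It equals $1$ on $Z_\nu$, is supported in the interior of its subcube, and has derivatives of order $i$ bounded by $C\zeta^{-li}$. Define

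$$
\omega(z)=\mathbf 1_{e(\mathrm{root})}+\sum_{\nu\ne\mathrm{root}}\psi_\nu(z)\big(\mathbf 1_{e(\nu)}-\mathbf 1_{e(\bar\nu)}\big).
$$

The nodes whose open subcubes contain $z$ form a path. For all but the last of them, $\psi_\nu(z)=1$ and all derivatives of $\psi_\nu$ vanish at $z$. So the sum telescopes, and $\omega(z)$ is a probability vector on the evidences. At the center $z_e$ of a leaf cube it equals $\mathbf 1_e$.

Let $\mathcal I=\{z_e\}$. On $\{\pm1\}^k$ set $q(y|x,z)=\prod_eq(y|x,e)^{\omega_e(z)}$. By the AM–GM inequality the total mass is at most $1$, and the rest goes to $\bot$. By (7),

$$
\mathrm{gap}(x,z)=\sum_e\omega_e(z)G_e(x).
$$

We now bound its derivatives, with constants $C$ that do not depend on $c_0$. Since $|\partial^\alpha s_u|\le Cc_0\delta^{\kappa-|\alpha|}$, the derivatives in $x$ alone are at most $Cc_0$.

For a derivative of order $i\ge1$ in $z$ and order $|\alpha|\le\kappa-i$ in $x$, at most one node $\nu$ contributes. Let $l\le l_0+1$ be its level. The grid centers of $e(\nu)$ and $e(\bar\nu)$ lie in a common cube of side $J^{1-l}$. The derivative is therefore at most

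$$
Cc_0\,\zeta^{-li}\big(J^{1-l}+\delta^{\kappa-|\alpha|}\big)\le C'c_0 .
$$

Here we used $\zeta^{-li}\le J^l$ and $\zeta^{-l}\le2^{d_z}r^{-1/\kappa}\le2^{d_z}/\delta$. Thus Assumption 2.1 holds for small $c_0$.

**Each sign is nearly invisible outside its tile.** We claim that

$$
\int_{Q\setminus R_{Q,u}}f_u^2\,dx\le\frac v4\cdot\frac{A\varepsilon^2}{(A+\varepsilon)^2}. \tag{8}
$$

This is trivial if $T=1$. Otherwise, use $f_u^2\le s^2/(s+2P_u)\le\eta^2/(\eta+2P_u)$ and integrate over $t=|x'-u|_\infty$. By (6), the left side of (8) is at most

$$
\eta^2\delta^{d-j}\int_{r/2}^1\frac{8r^{j-2}\,t\,dt}{\eta+2c_0(t^2-r^2/4)}\ \lesssim\ v\,\frac{\varepsilon^2}{r^2}\log\frac1\varepsilon .
$$

Now (4) gives (8) for large $C_1$.

**Predictor error.** On $R_{Q,u}$, the evidence $(u,\sigma_{Q,u})$ has density $1+\sigma_{Q,u}\tanh(w)\chi_u$. There we also have $(f_u-\tanh w)^2\le c_0A$, by the definition of $w$. By (F1),

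$$
a(x)\le2c_0A+2\sum_{u'\in U_Q\setminus\{u\}}f_{u'}(x)^2 .
$$

Integrating and summing (8) over the $1/v$ tiles gives $\mathbb Ea(X)\le2c_0A+A/2\le A$. Every problem in the family therefore lies in $\mathcal P(A,K)$.

**Retriever error.** By (F1) and (8), flipping $\sigma_{Q,u}$ changes the law of one example by a KL divergence of at most

$$
8\int_Qf_u^2\,dx\le\frac{8v\eta^2}{\eta+c_0A}+\frac{2v\varepsilon^2}{A+\varepsilon}\lesssim\frac{v\,\varepsilon^2}{A+\varepsilon}.
$$

So (F2) applies whenever $n\le c(A+\varepsilon)/(v\varepsilon^2)$.

Call $x\in R_{Q,u}$ *central* if $s(x)=\eta$ and $|x'-u|_\infty\le r/4$. Central points have total volume at least $\frac14-\frac18=\frac18$. At a central point, (7) shows that every evidence other than $(u,\sigma_{Q,u})$ is worse by at least $\eta$:

- The opposite sign loses $2\eta$.
- A center outside $U_Q$ has $s_{u'}(x)=0$ and loses at least $\eta$.
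- Another center in $U_Q$ loses at least $P_{u'}(x)\ge5c_0r^2/16\ge\eta$.

By (F2), the retriever error averaged over $\sigma$ is at least $\eta\cdot\frac14\cdot\frac18=2\varepsilon$. Hence $n^*(\varepsilon)\gtrsim T\delta^{-d}(A+\varepsilon)/\varepsilon^2$, and (5) completes the proof. ∎

### B.2 Upper bound: proof of Proposition 3.2

**Reduction to fixed inputs.** Consider a rule that sees $x_1,\dots,x_n$ and, for each $t$, selects $\hat z_t$ without using $Y_t$. Given a sample and a test input $X$, draw $t$ uniformly, replace $X_t$ by $X$, and return $\hat z_t$. The replacement preserves the joint law of the inputs and the other labels. So this learner has retriever error $\frac1n\mathbb E\sum_t\Delta_{\hat z_t}(X_t)$.

Now fix the inputs, and let $\mathrm{Reg}=\mathbb E\sum_t\Delta_{\hat z_t}(x_t)$. Let $n_Q$ count the inputs in $Q$, and put

$$
a_Q=\sum_{t:\,x_t\in Q}a(x_t),\qquad a_\Sigma=\sum_Qa_Q,\qquad H=\lfloor\log_2n\rfloor+1 .
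$$

Over random inputs, $\mathbb Ea_\Sigma\le nA$.

#### B.2.1 Local polynomial selection

In each cell, repeat the following step. When $k$ inputs remain, take the point $x_t$ and the weights given by Lemma A.3(2). Select $\hat z_t$ as in Lemma A.4, omitting the term $t$. Then remove $x_t$.

At this step $\bar a\le a_Q/k$. Sum Lemma A.4 over $k\le n_Q$, and then over cells using the Cauchy–Schwarz inequality. This gives

$$
\mathrm{Reg}\lesssim n\delta^\kappa+\sqrt{\lambda Vn}+H\sqrt{\lambda Ma_\Sigma}+\lambda HM .
$$

Averaging over the inputs proves (2) with $(V/n)^{1/2}$ in place of the minimum. The rule does not use $A$.

#### B.2.2 Exponential weights over synthetic labels

Fix an integer $\rho\in[1,n]$ and a number $\gamma\in(0,1]$.

**Records.** A *record* $\pi$ gives each cell a list of at most $H$ entries. An entry consists of a size $n'\in[n]$, a choice of $D$ anchors among the inputs, and a string of $\rho n'$ labels for each anchor.

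A record selects an evidence $\pi(t)$ for $x_t$ as follows. In the list of the cell of $x_t$, find the first entry whose anchors reproduce $x_t$ with weights in $[-1,1]$. Take the least-norm such weights. Minimize over $z$ the weighted sum of the anchors' average losses on their strings. If there is no such entry, or if some loss is infinite, return a fixed evidence.

**Prior.** The prior $\Pi$ draws list lengths, sizes and anchors uniformly. It draws each string, of length $k$ at an anchor $x$, independently from the equal mixture of two laws:

- the law $|\mathcal I|^{-1}\sum_{z\in\mathcal I}q(\cdot|x,z)^{\otimes k}$;
- the law that picks a histogram uniformly, and then a uniform string with that histogram.

There are at most $(k+1)^K$ histograms, and an i.i.d. law is constant on strings with a given histogram. So the KL divergence of $p(\cdot|x)^{\otimes k}$ from the mixture is at most

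$$
\log2+\min\{\log N+k\,a(x),\ K\log(k+1)\}. \tag{9}
$$

**Comparator.** We build a law $\Pi^*$ on records, used only in the analysis. In a cell $Q$, let $S$ initially be the set of all its indices. While $S$ is nonempty, append an entry as follows.

1. Set $n'=|S|$. At least half of the points in $S$ have $a(x_t)\le2a_Q/n'$.
2. Apply Lemma A.3(1) to those points to obtain the anchors.
3. Draw the anchors' strings independently from the true label laws.
4. Delete from $S$ every point that the anchors reproduce with weights in $[-1,1]$.

Each step at least halves $|S|$, so there are at most $H$ entries. Only the strings are random, and they are independent of the observed labels. By (9),

$$
\mathrm{KL}(\Pi^*\|\Pi)\lesssim H\log(2nN)\,\big(M+\min\{\rho a_\Sigma,KM\}\big). \tag{10}
$$

An entry of size $n'$ serves at most $n'$ inputs. For each of them, Lemma A.4 applies with $k=D\rho n'$ and $\bar a\le2a_Q/n'$. Apart from the terms $\delta^\kappa$, the entry contributes $O\big(\sqrt{\lambda(n'V_Q+a_Q)/\rho}+\lambda\big)$. The sizes decrease geometrically from $n_Q$. Hence

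$$
\mathrm{Reg}^*:=\mathbb E_{\Pi^*}\sum_t\Delta_{\pi(t)}(x_t)\lesssim n\delta^\kappa+\sqrt{\lambda Vn/\rho}+H\sqrt{\lambda Ma_\Sigma}+\lambda HM. \tag{11}
$$

**The rule.** Let $\theta=\gamma/(20B)$. Set $\hat z_t=\pi(t)$, where $\pi$ is drawn from

$$
\Pi_t(\pi)\propto\Pi(\pi)\exp\Big(-\theta\sum_{i<t}\ell(x_i,\pi(i),Y_i)\Big).
$$

This law minimizes the expected-loss objective of BRZ on the first $t-1$ examples, plus a KL penalty.

Let $L_t(\pi)=\ell(x_t,\pi(t),Y_t)-\ell(x_t,z_t^*,Y_t)$, where $z_t^*$ is optimal at $x_t$. The variational formula for KL divergence and the bound $e^u\le1+u+u^2$ give

$$
-\theta\,\mathbb E_{\Pi^*}\sum_tL_t-\mathrm{KL}(\Pi^*\|\Pi)
\le\log\mathbb E_\Pi e^{-\theta\sum_tL_t}
=\sum_t\log\mathbb E_{\Pi_t}e^{-\theta L_t}
\le\sum_t\mathbb E_{\Pi_t}\big[-\theta L_t+\theta^2L_t^2\big].
$$

Neither $\Pi_t$ nor $\Pi^*$ depends on $Y_t$. Taking expectations and using Lemma A.1,

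$$
\mathrm{Reg}\le\mathrm{Reg}^*+\frac{20B}{\gamma}\mathrm{KL}(\Pi^*\|\Pi)+\gamma a_\Sigma+\frac\gamma2\mathrm{Reg}.
$$

Insert (10) and (11) and average over the inputs. The retriever error is at most

$$
C\delta^\kappa+C\Lambda\Big[E_1+\sqrt{\frac V{\rho n}}+\gamma A+\frac1\gamma\Big(\frac Mn+\min\Big\{\rho A,\frac{KM}n\Big\}\Big)\Big].
$$

**Tuning.** If $\rho=n$, then $\sqrt{V/(\rho n)}\le M/n$, because $V\le M$. We use the convention $1/0=\infty$.

- Taking $\rho=n$ and $\gamma=\min\{1,\sqrt{KM/(An)}\}$ makes the bracket $O(E_K)$.
- If $A\le\sqrt{V/n}$, take $\gamma=1$ and $\rho=\min\{n,\lceil(V/(nA^2))^{1/3}\rceil\}$. The bracket is then $O(E_1+(AV/n)^{1/3})$.
- If $A>\sqrt{V/n}$, then $(V/n)^{1/2}\le(AV/n)^{1/3}$, and Section B.2.1 suffices.

This proves (2). ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* The lower bound is Proposition 3.1.

For the upper bound, let $\delta$ be the largest reciprocal of an integer for which the first term of (2) is at most $\varepsilon/2$. If $d=1$ and $1<\sqrt\Gamma<K$, also require $\delta\le(A+\varepsilon)/\sqrt A$. In every case,

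$$
n_\delta:=M\,\frac{A+\varepsilon}{\varepsilon^2}\Big(1+\min\Big\{K,\frac{A\delta^2}{(A+\varepsilon)^2}\Big\}\Big)\lesssim n_0(\varepsilon).
$$

Let $n=\lceil\tau n_\delta\rceil$ with $\tau\ge1$. Then $E_1\le2\varepsilon/\sqrt\tau$. If the minimum in $n_\delta$ equals $K$, the same bound holds for $E_K$. If $\kappa=1$, then $V/n=M\delta/n\lesssim\varepsilon^2/\tau$.

In the remaining case, $AV/n\le\varepsilon^2(A+\varepsilon)/\tau$. For $A\le\varepsilon$ this gives $AV/n\le2\varepsilon^3/\tau$. For $A\ge\varepsilon$ it gives $V/n\le2\varepsilon^2/\tau$.

So (2) is at most $\varepsilon/2+C\Lambda\varepsilon\tau^{-1/3}$. Since $\log n_\delta\lesssim\log(1/\varepsilon)\le\log N$, it suffices to take $\tau$ to be a large constant times $(B\log N)^7$. ∎

*Proof of Corollary 3.4.* For $d\ge2$ and $K=\infty$,

$$
n_0(\varepsilon)\asymp\varepsilon^{-1-d/\kappa}+A\varepsilon^{-2-d/\kappa}+\varepsilon^{-2-(d-2)/\kappa}\min\{A/\varepsilon,1\}.
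$$

The relevant values of $\varepsilon$ exceed $1/n$, so $N\ge\varepsilon^{-2}$. Inverting shows that the minimax error is, up to logarithmic factors,

$$
n^{-\frac\kappa{\kappa+d}}+(A/n)^{\frac\kappa{2\kappa+d}}+\min\Big\{(A/n)^{\frac\kappa{3\kappa+d-2}},\ n^{-\frac\kappa{2\kappa+d-2}}\Big\}.
$$

Comparing the terms gives the table. The claim for $C_*=1$ is the case $A=1$.

Now let $C_*>1$ and $\vartheta_0=\kappa/(2\kappa+d-2)$. Run the rule of Section B.2.1 with $\delta^\kappa\asymp n^{-\vartheta_0}$. It does not use $A$, so its bound holds with $A$ equal to the actual predictor error. We have

$$
C\Lambda\sqrt{AM/n}\le(C_*-1)A+\tilde O(M/n),\qquad M/n+\sqrt{V/n}\lesssim n^{-\vartheta_0}.
$$

So $\vartheta_0$ is attained.

Conversely, take $A=n^{-\vartheta_0-\iota}$ for a small $\iota>0$. By the second row of the table, every learner has retriever error $\tilde\Omega(n^{-\vartheta_0-\iota/3})$ on some problem in $\mathcal P(A,\infty)$. For large $n$ this exceeds $C_*A+\tilde O(n^{-\vartheta_0-\iota})$. ∎

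### B.4 Smooth predictors: proof of Theorem 3.5

**Scales.** Let $\eta=64\varepsilon$ and $\mu=\varepsilon^{\beta/d_z}$. Let $\delta$ be the smallest integer power of $2$ with $\delta^\kappa\ge\eta$. Let $r_0$ be the smallest integer power of $2$ with

$$
\mu^2r_0^2\ge C_1\varepsilon^2\log(1/\varepsilon)/A .
$$

Put $r=\min\{\delta,r_0\}$ and $T=(\delta/r)^2$. Then $r^2\ge\eta$ and

$$
T\gtrsim1+\mu^2\Gamma/\log(1/\varepsilon). \tag{12}
$$

Define $U,U_Q,s,s_u$ and the evidences $(u,\pm)$ as in Section B.1, with $j=2$. There are $2r^{-2}\le1/\varepsilon$ evidences.

**Predictor.** Let the constant $w>0$ solve $w\tanh w=\eta$, so that $\eta\le w^2\le2\eta$. Labels are pairs $y=(y',y'')\in\{\pm1\}^k\times\{\pm1\}^3$ with $2^k=|U|$. Give the points $u\in U$ distinct parities $\chi_u$, and put

$$
\boldsymbol\chi_u(y)=\chi_u(y')\,y''\in\{\pm1\}^3,\qquad
\mathbf w_u(x)=\big(w,\ \mu(x_1-u_1),\ \mu(x_2-u_2)\big).
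$$

The $3|U|$ coordinates of the $\boldsymbol\chi_u$ are orthonormal and have mean zero.

Place the evidences $z_e$ at the centers of disjoint cubes of side $\zeta\asymp\varepsilon^{1/d_z}$. Let $\psi_e$ be a rescaled smooth bump supported in the cube of $e$, with $\psi_e(z_e)=1$. Define

$$
h_*^y(x,z)=\sum_{e=(u,\pm)}\pm\,\psi_e(z)\,\langle\mathbf w_u(x),\boldsymbol\chi_u(y)\rangle .
$$

Since $d_z\ge2\beta$, we have $w\lesssim\mu$. So $\|h_*^y\|_\beta\lesssim\zeta^{-\beta}\mu\lesssim1$, which is item 1.

**Label laws.** For $x\in Q$, set

$$
p_\sigma(y|x)=\frac1{|\mathcal Y|}\Big(1+\sum_{u\in U_Q}\sigma_{Q,u}\,s(x)\,\frac{\langle\mathbf w_u(x),\boldsymbol\chi_u(y)\rangle}{|\mathbf w_u(x)|^2}\Big).
$$

The $u$-th term has $L^2$ norm

$$
f_u=s/|\mathbf w_u|\le\min\{\sqrt\eta,\ \eta/(\mu|x'-u|)\},
$$

and its absolute value is at most $\sqrt3f_u$. If $T>1$, then $\mu r^2\ge\eta$. So the count in Section B.1 gives $\sum_uf_u\lesssim\sqrt\eta+\delta$, and the density lies in $[\frac12,\frac32]$.

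With the baseline $\log|\mathcal Y|$,

$$
\mathrm{gap}(x,z)=\log\Big(\frac1{|\mathcal Y|}\sum_ye^{h_*^y(x,z)}\Big)-\sum_{e=(u,\pm)}\pm\,\psi_e(z)s_u(x).
$$

The first term has bounded derivatives up to order $\beta$, by item 1. A derivative of the second term, of order $i$ in $z$ and $|\alpha|\le\kappa-i$ in $x$, is $O(\zeta^{-i}\delta^{\kappa-|\alpha|})$. This is $O(1)$ because $\delta\lesssim\zeta$.

**Inputs.** Let $R_{Q,u}$ now be the set of points with $x'=u$ in the closed concentric cube of $Q$ of half the side. At least a quarter of these sets are nonempty. Let $\mathcal X$ be their union. Give the nonempty sets equal masses $v\le4\delta^d/T$, spread uniformly within each set. On $\mathcal X$ we have $s=\eta$.

For large $C_1$ and every $u\in U_Q$,

$$
\sum_{u'\in U_Q\setminus\{u\}}\frac{\eta^2}{\mu^2|u-u'|^2}\le\frac A2. \tag{13}
$$

Indeed, the sum is empty if $T=1$. Otherwise $r=r_0$, and the sum is $O(\eta^2\log(1/\varepsilon)/(\mu r_0)^2)$.

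Write $\chi_{u,1}$ for the first coordinate of $\boldsymbol\chi_u$. On $R_{Q,u}$, the evidence $(u,\sigma_{Q,u})$ has density $1+\sigma_{Q,u}\tanh(w)\chi_{u,1}$. Since $\tanh w=\eta/w$, this matches the $u$-th term of $p_\sigma$ exactly. By (F1) and (13), $a(x)\le A$, which completes item 2. Both densities lie in $[\frac12,\frac32]$, so $\max_y|p_\sigma-q|\le1/|\mathcal Y|\le1/|\mathcal I|$ for this evidence. This verifies the retrieval-quality condition mentioned in Section 3.6.

**Excess log-loss.** By (F1) and (13), flipping the sign of a nonempty $R_{Q,u}$ changes the law of one example by at most $8v(\eta+A/2)\lesssim v\varepsilon$ in KL divergence. So (F2) applies for $n\le c/(v\varepsilon)$.

At $x\in R_{Q,u}$, the mean of $\chi_{u,1}$ under $p_\sigma$ is $\sigma_{Q,u}\eta/w$. Guess $\sigma_{Q,u}$ by the sign of the same mean under $\hat p(\cdot|x)$. If the guess is wrong, then $\|p_\sigma-\hat p\|_1\ge\eta/w$ at $x$. Pinsker's inequality then gives a KL divergence of at least $\eta^2/(2w^2)\ge\eta/4$.

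By (F2), the expected excess log-loss, averaged over $\sigma$, is at least $\eta/16=4\varepsilon$. An estimator as in item 3 therefore needs $n\gtrsim T\delta^{-d}/\varepsilon$, and (12) completes the proof. ∎
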